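# Asymptotically Optimal Dividend Strategies for Many Collaborating Insurance Companies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ insurance companies that must cover each other's deficits whenever their joint surplus allows it, and we maximize the expected discounted sum of all their dividends, equally weighted. The surplus processes are independent and compound Poisson, with continuous claim size distributions and positive safety loadings. For identical companies, one linear Volterra equation gives the limit of the value per company as $n\to\infty$. A single barrier on the total surplus is asymptotically optimal for every such claim size distribution and every rule for sharing deficits.

There is a critical discount rate $\delta_c$, which is positive if and only if Cramér's condition holds. Above $\delta_c$, a barrier independent of $n$ loses only a bounded amount for the whole pool, and collaboration beats a well-capitalized merger by an amount of order $n$. Below $\delta_c$, an explicit barrier of order $\log n$ has vanishing loss. In both regimes we find the value of the whole pool up to $o(1)$; above $\delta_c$ this is for a total initial surplus not exceeding the barrier. The first-order result extends to finitely many types of companies, with a time-dependent barrier. Finally, identical companies with exponential claims never lose jointly by collaborating, whereas in an example with mixed exponential claims they lose for every $n\ge3$.

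## 1 Introduction

De Finetti [7] valued an insurance company by the largest expected present value of the dividends that it can pay before ruin. For one company with compound Poisson surplus, the optimal strategy is well understood. Gerber [10] proved that it has a band structure and that one barrier suffices for exponential claims. Azcue and Muler [3] gave an example in which several bands are needed, and Loeffen and Renaud [15] proved that a barrier is optimal when the claim tail is log-convex. Schmidli [17] gives an account of the theory.

Much less is known for several companies. Albrecher, Azcue and Muler [1] introduced a model in which each of two companies must pay the deficit of the other if it can afford to. They characterized the value function as the smallest viscosity supersolution of a Hamilton–Jacobi–Bellman equation and proposed curve strategies as the analogue of barriers. They also showed that collaboration beats a merger when dividends are equally weighted, and found in a numerical example that it beats the stand-alone companies too.

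Diffusion models of two collaborating companies were treated by Gu, Steffensen and Zheng [13] and Grandits [12], and recently under model uncertainty by Boonen, Dela Vega and Garces [6]. Ivanovs and Boxma [14] computed survival probabilities under mutual deficit coverage, and Gerber and Shiu [11] studied mergers. For $n$ compound Poisson companies, Azcue and Muler [4] gave a viscosity characterization and a convergent scheme on an $n$-dimensional grid. These works do not determine the optimal strategy or the value of a large pool.

In this paper we solve the equally weighted problem of [1] for $n$ companies as $n\to\infty$. The starting point is that the total surplus acts as a default threshold: a claim is paid exactly when it does not exceed the total surplus. With little capital, the pool loses members to small claims. With much capital, it must pay claims that cost more than the rescued member is worth. The balance between these effects decides how much capital to hold.

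Consider identical companies with expected profit rate $\mu>0$, discount rate $\delta$ and total initial surplus $s$. For every continuous claim size distribution, we show that the optimal value is $s+nv+o(n)$. Here $1/v$ is the infimum of the solution of a linear Volterra equation. This value is attained, up to $o(n)$, by keeping the total surplus below one barrier. There are two regimes, separated by a critical rate $\delta_c$.

* If $\delta>\delta_c$, the barrier can be chosen independently of $n$, with a bounded loss for the whole pool. A positive fraction of the companies is then ruined. The value $v$ exceeds the limiting value $\mu/\delta$ per company of a well-capitalized merger.
* If $\delta<\delta_c$, then $v=\mu/\delta$. A barrier $R^{-1}\log n+\text{const}$, where $R$ is the adjustment coefficient, has a loss tending to zero.

We prove that $\delta_c>0$ exactly when Cramér's condition holds. In particular, heavy-tailed claims always lead to the regime of bounded capital.

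The Volterra equation is related to the M/G/1 queue with complete rejection. The stationary law of that queue was studied through Volterra equations by Perry and Asmussen [16] and Bekker [5], and the decay of its rejection probability by Zwart [18]. Our averaging arguments use perturbed test functions, as in Evans [8].

Section 2 sets up the model and Section 3 studies the Volterra equation. Section 4 gives the limit value, and Section 5 the critical rate and the comparison with a merger. Sections 6 and 7 compute the value up to $o(1)$ in the two regimes, in the first one for a start at or below the barrier. At $\delta=\delta_c$ we obtain only the first-order result. Section 8 treats finitely many types of companies to first order. Section 9 compares the pool with stand-alone companies, and Section 10 gives closed formulas for exponential claims.

## 2 Model

Except in Section 8, the $n$ companies are identical. Each receives premium at rate $p$ and faces claims at the times of a Poisson process with intensity $\lambda$. Claim sizes are distributed as a random variable $U>0$ with continuous distribution function $F$. All arrival processes and claim sizes are independent, and
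$$\mu:=p-\lambda E(U)>0 .$$

Let $X^i_t\ge0$ be the surplus of company $i$, set to zero after its ruin. Let $S_t=\sum_iX^i_t$, and let $N_t$ be the number of companies not yet ruined. The initial surplus is $x\in\mathbf R^n_+$, and we write $s=x_1+\dots+x_n$. When company $i$ receives a claim of size $u$, the following rule applies.

* If $u\le S$, company $i$ is left with $(X^i-u)^+$ and the others pay its deficit $(u-X^i)^+$. They divide the payment by a fixed measurable rule, under which each contributes between zero and its own surplus.
* If $u>S$, company $i$ is ruined and its surplus is lost. The others keep their surplus and continue to collaborate.

The sharing rule may depend on $n$, and none of our estimates depends on it.

A dividend strategy consists of the cumulative payments $L^1,\dots,L^n$. It is *admissible* if these processes are adapted, non-decreasing and left continuous, and if no company pays more than its current surplus. With $L=\sum_iL^i$ and $\delta>0$, put
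$$J_L(x)=E\int_{[0,\infty)}e^{-\delta t}\,dL_t,\qquad V_n(x)=\sup_LJ_L(x).$$
Thus $V_1$ is the stand-alone value function, and $V_2/2$ is the value function of [1] for identical companies with equal weights.

**Definition 1.** The *total barrier strategy* with level $b\ge0$ pays $(s-b)^+$ at once, taken from the companies in any way. Afterwards, each company pays out its premium while $S_t=b$, and pays nothing while $S_t<b$. The value of this strategy is denoted by $J^b_n(x)$.

Define
$$T(s)=\lambda P(U>s),\qquad M(s)=\lambda E(U;\,U>s).$$
Both functions decrease to zero, and $sT(s)\le M(s)\le p$. For continuously differentiable $f$, let
$$
\begin{aligned}
\mathcal Gf(s)&=pf'(s)+\lambda\int_0^s\big(f(s-u)-f(s)\big)\,dF(u)\\
&=pf'(s)-\int_0^sf'(z)\big(T(s-z)-T(s)\big)\,dz .
\end{aligned}
$$
The kernel in the last integral is non-negative and has mass $p-\mu-M(s)$. In particular, $\mathcal Gf=\mu+M$ when $f(s)=s$.

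We write $\int g(S)\circ dL$ for the integral in which a lump sum $l$, paid from the level $S$, contributes $\int_{S-l}^Sg(z)\,dz$. Let $\Psi(t,N,s)$ be continuously differentiable in $(t,s)$. The change of variables formula, with the claims compensated, gives
$$
d\Psi(t,N_t,S_t)=\mathcal L\Psi\,dt-\partial_s\Psi\circ dL+d(\text{martingale}),\tag{1}
$$
where the *drift* is
$$
\mathcal L\Psi=\partial_t\Psi+N\,\mathcal G\Psi+T(S)\sum_{i\text{ not ruined}}\big(\Psi(t,N-1,S-X^i)-\Psi(t,N,S)\big).
$$
If each claim changes $\Psi$ by at most $\varepsilon$, the martingale has variance at most $n\lambda t\varepsilon^2$ at time $t$.

Put $\Delta_f=\sum_i\big(f(S)-f(S-X^i)\big)$. Since $sT(s)\le p$,
$$
T(S)\,|\Delta_f|\le p\sup_{[0,S]}|f'| .\tag{2}
$$

**Lemma 2.** *Let $a\in\mathbf R$, and let $f$ be continuously differentiable, with $f(0)=0$ and $f'$ of at most polynomial growth. For every admissible strategy,*
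$$
\begin{aligned}
E\int e^{-\delta t}f'(S)\circ dL={}&na+f(s)\\
&+E\int_0^\infty e^{-\delta t}\Big(N\big[\mathcal Gf-a(\delta+T)\big](S)-\delta f(S)-T(S)\Delta_f\Big)dt .
\end{aligned}\tag{3}
$$
*The left side is at least $J_L(x)$ if $f'\ge1$. It equals $f'(b)J_n^b(x)$ under a total barrier strategy with $s\le b$.*

*Proof.* Apply (1) to $\Psi=e^{-\delta t}(aN+f(S))$ and take expectations. The bound $S_t+L_t\le s+npt$ allows us to let $t\to\infty$. The last two statements follow from the definitions. $\square$

Throughout, $C$ denotes a constant that does not depend on $n$, $x$ or the sharing rule.

## 3 A Volterra Equation

For a continuous function $\varphi$ on $\mathbf R_+$, let $k_\varphi$ be the continuous solution of
$$
p\,k_\varphi(s)=\varphi(s)+\int_0^sk_\varphi(z)\big(T(s-z)-T(s)\big)\,dz .\tag{4}
$$
The kernel has mass at most $p-\mu$, so the contraction principle gives a unique solution on every bounded interval. The primitive $H_\varphi(s)=\int_0^sk_\varphi(z)\,dz$ satisfies $\mathcal GH_\varphi=\varphi$. We write $k_1$ for the solution with $\varphi\equiv1$.

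**Lemma 3.**

*(a) The map $\varphi\mapsto k_\varphi$ is linear, and $\sup_{[0,s]}|k_\varphi|\le\mu^{-1}\sup_{[0,s]}|\varphi|$. If $\varphi\ge0$, then $k_\varphi\ge\varphi/p$ and $\int_0^\infty k_\varphi\le\mu^{-1}\int_0^\infty\varphi$.*

*(b) $\mu k_1+k_M=1$.*

*(c) If $\varphi$ has a finite limit at infinity, then $k_\varphi(s)\to\varphi(\infty)/\mu$.*

*(d) If $\varphi\ge0$ and $\varphi(0)>0$, then $k_\varphi(s)>0$ whenever $F(s)>0$. Moreover, $k_T>0$ everywhere.*

*Proof.* (a) The first assertions follow by iterating (4). For the last one, integrate $pk_\varphi\le\varphi+k_\varphi*T$ over $[0,s]$ and use $\int_0^\infty T=p-\mu$.

(b) The constant $1$ solves (4) with $\varphi=\mu+M$.

(c) Suppose first that $\varphi(\infty)=0$. Then $k_\varphi$ is bounded and $p|k_\varphi|\le|\varphi|+|k_\varphi|*T$. Hence $p\limsup|k_\varphi|\le(p-\mu)\limsup|k_\varphi|$, so $k_\varphi\to0$. By (b), $k_1\to1/\mu$, and linearity gives the general case.

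(d) We have $k_\varphi>0$ on some interval $[0,\varepsilon)$, and
$$pk_\varphi(s)\ge\lambda\int_0^s\big(H_\varphi(s)-H_\varphi(s-u)\big)\,dF(u).$$
Write $\{F>0\}=(u_0,\infty)$. The right side is positive for $u_0<s<u_0+\varepsilon$. It would also be positive at a first zero of $k_\varphi$ beyond $u_0$, so there is no such zero. On $[0,u_0]$ we have $k_T\ge\lambda/p$. $\square$

By part (a), the formula
$$\pi_b(\varphi)=k_\varphi(b)/k_1(b)$$
defines a probability measure $\pi_b$ on $[0,b]$, and $\pi_b(\varphi)$ is continuous in $b$.

**Remark 4.** In a large pool, $S$ moves at a speed of order $n$, while the ruin of one company removes little capital. On this fast scale, $b-S$ behaves like the workload of a queue that rejects every job not fitting into a buffer of size $b$. The corresponding stationary law of $S$ is $\pi_b$. Each company is ruined at rate $\pi_b(T)$ and pays dividends at mean rate $1/k_1(b)=\mu+\pi_b(M)$. This description motivates the results, but the proofs do not rely on it.

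We shall need to cut off test functions. Let $\chi_B$ be continuous and non-increasing, equal to $1$ on $[0,B]$ and to $0$ on $[B+1,\infty)$.

**Lemma 5.** *Let $f'\ge1$, and define $\hat f$ by $\hat f(0)=0$ and $\hat f'=1+\chi_B(f'-1)$. Then $\hat f'\ge1$ and*
$$\mathcal G\hat f\le\chi_B\,\mathcal Gf+(1-\chi_B)(\mu+M).$$

*Proof.* With $q=f'-1\ge0$,
$$\mathcal G\hat f(s)=\mu+M(s)+p\chi_B(s)q(s)-\int_0^s\chi_B(z)q(z)\big(T(s-z)-T(s)\big)dz .$$
Since $\chi_B(z)\ge\chi_B(s)$ for $z\le s$, the last two terms together are at most $\chi_B(s)\big(\mathcal Gf-\mu-M\big)(s)$. $\square$

## 4 Limit Value and Total Barrier Strategies

Define
$$k=k_{\delta+T},\qquad v=\frac1{\inf_{b\ge0}k(b)},\qquad h=v\,H_{\delta+T}.$$
By Lemma 3, $k\ge\delta/p$ and $k(\infty)=\delta/\mu$. Therefore $\mu/\delta\le v\le p/\delta$, and
$$h'\ge1,\qquad\mathcal Gh=v(\delta+T).\tag{5}$$

**Theorem 6.**

*(a) There are levels $b_n$ such that, uniformly in $x\in\mathbf R_+^n$,*
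$$V_n(x)=s+nv+o(n)=J_n^{b_n}(x)+o(n).$$

*(b) If $v>\mu/\delta$, then $k$ attains its infimum. For any minimizer $b$, and for all $n$ and $x$,*
$$s+nv-C\le J^b_n(x)\le V_n(x)\le s+nv+C .$$
*In this case every admissible strategy satisfies*
$$\delta\,E\int_0^\infty e^{-\delta t}S_t\,dt\le V_n(x)-J_L(x)+C .$$

*Proof.* Fix any $b\ge0$. Apply Lemma 2 to the total barrier strategy, with $a=1/k(b)$ and $f=aH_{\delta+T}$. Then $f'(b)=1$ and the square bracket in (3) vanishes. By (2),
$$\big|J_n^b(x)-s-n/k(b)\big|\le C(b)\tag{6}$$
for $s\le b$. The initial lump sum extends (6) to all $s$.

For the upper bound, take $a\ge v$ with $a>\mu/\delta$, and choose $B$ with $\mu+M(B)\le a\delta$. Apply Lemma 5 to $f=aH_{\delta+T}$. It gives $\mathcal G\hat f\le a(\delta+T)$ everywhere. Also $s\le\hat f(s)\le s+C(a)$ and $\Delta_{\hat f}\ge0$. Lemma 2 yields
$$J_L(x)\le s+na+C(a)-\delta\,E\int_0^\infty e^{-\delta t}S_t\,dt .\tag{7}$$

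Part (a) follows from (6) and (7) by letting $1/k(b)\to v$ and $a\downarrow v$, with a diagonal choice of $b_n$. If $v>\mu/\delta$, then $\inf k<k(\infty)$, so a minimizer exists. We may then take $a=v$ in (7), which proves (b). $\square$

The last inequality of the theorem shows that, when $v>\mu/\delta$, every strategy with bounded loss holds bounded total capital in discounted mean.

## 5 The Critical Discount Rate

Define
$$K=\sup_{b\ge0}\frac{k_M(b)}{k_T(b)}\in(0,\infty],\qquad\delta_c=\frac\mu K .$$
In terms of Remark 4, $k_M(b)/k_T(b)=\pi_b(M)/\pi_b(T)$ is the mean size of a claim that causes ruin.

*Cramér's condition* requires an $R>0$ with $\lambda(Ee^{RU}-1)=pR$ and $E(Ue^{RU})<\infty$. Equivalently, $e^{Rs}T(s)/p$ is a probability density with finite mean. The assertion about $k_T$ in the next proposition corresponds to the exponential decay of the rejection probability in [18]. We include a proof of the form that we need.

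**Proposition 7.** *Under Cramér's condition, $e^{Rs}k_T(s)$ and $e^{Rs}k_M(s)$ have finite limits $\gamma_T$ and $\gamma_M$ as $s\to\infty$, and $\gamma_T>0$.*

*Proof.* Let $\varphi=T$ or $\varphi=M$. By Lemma 3(a), $H_\varphi$ is bounded, and (4) reads
$$pk_\varphi=k_\varphi*T+\varphi-TH_\varphi .$$
After multiplication by $e^{Rs}$, this is a proper renewal equation. Its forcing term is continuous and dominated by a multiple of $e^{Rs}(T+M)$. That function is directly Riemann integrable, because it is integrable and $T+M$ is monotone. The key renewal theorem [2, Ch. V] gives the two limits.

To prove positivity, choose $A$ with $\int_A^\infty k_T\le1$ and put $\kappa=k_T1_{(A,\infty)}$. Then $p\kappa=\kappa*T+\zeta$, where $\zeta=0$ on $[0,A]$ and, for $s>A$,
$$\zeta(s)=T(s)\Big(1-\int_A^sk_T\Big)+\int_0^Ak_T(z)\big(T(s-z)-T(s)\big)dz .$$
On $(A,\infty)$, the function $\zeta$ is continuous and $0\le\zeta(s)\le CT(s-A)$. It does not vanish identically, since $\kappa\ne0$ by Lemma 3(d). The key renewal theorem now gives
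$$\gamma_T=\int_0^\infty e^{Rs}\zeta(s)\,ds\Big/\int_0^\infty se^{Rs}T(s)\,ds>0.\qquad\square$$

**Theorem 8.** *We have $v>\mu/\delta$ if $\delta>\delta_c$, and $v=\mu/\delta$ if $\delta\le\delta_c$. Moreover, $\delta_c>0$ if and only if Cramér's condition holds.*

*Proof.* By Lemma 3(b),
$$\frac\mu\delta\,k-1=\frac\mu\delta\,k_T-k_M .\tag{8}$$
Hence $\inf k<\delta/\mu$ exactly when $K>\mu/\delta$. This is the first assertion.

Under Cramér's condition, $k_M/k_T$ is continuous and has a finite limit by Proposition 7. Thus $K<\infty$.

Conversely, suppose that $K<\infty$, and put $q=Kk_T-k_M$. Then $0\le q\le Kk_T$, so $q$ is integrable. From (4) and $M(s)\ge sT(s)$ we obtain
$$pq(s)+sT(s)\le KT(s)+(q*T)(s).\tag{9}$$

We use truncated exponential weights, a device familiar from Foss and Korshunov [9]. For $A>0$ there is a unique $\theta_A>0$ such that $e_A(s)=\exp(\theta_A\min\{s,A\})$ satisfies $\int e_AT=p$. The function $e_A$ is bounded and $e_A(s+z)\le e_A(s)e_A(z)$. Consequently,
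$$\int e_A\,(q*T)\le p\int e_Aq<\infty .$$
Multiplying (9) by $e_A$ and integrating gives
$$\int_0^\infty s\,e_A(s)T(s)\,ds\le Kp .$$

The probability densities $e_AT/p$ thus have means at most $K$, and so they are tight. As $A\to\infty$, $\theta_A$ decreases to some $R\ge0$, and the densities converge locally uniformly to $e^{Rs}T(s)/p$. This limit is therefore a probability density with mean at most $K$. Finally, $R>0$ because $\int T<p$. $\square$

Let $V^M_n(s)$ be the optimal value of the merger, that is, of one company with premium rate $np$, claim intensity $n\lambda$ and surplus $s$. For two companies, [1, Remark 1] shows that collaboration is better. For large pools we can measure the advantage.

**Corollary 9.** *If the total initial surplus $s$ tends to infinity with $n$, then*
$$\frac{V_n(x)-V_n^M(s)}n\longrightarrow v-\frac\mu\delta .$$
*The limit is positive exactly when $\delta>\delta_c$. If $U$ has no exponential moments, it is positive for every $\delta>0$.*

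*Proof.* By Theorems 6 and 8, it suffices to show that $V^M_n(s)=s+n\mu/\delta+o(n)$.

Let the merged company pay $s-B$ at once and then pay at the constant rate $n(\mu-\eta)$, where $0<\eta<\mu$. By a time change, its ruin probability does not depend on $n$. This probability tends to zero as $B\to\infty$. Letting $B\to\infty$ and then $\eta\to0$ gives the lower bound.

For the upper bound, apply Lemma 2 to the merged company with $f(s)=s$ and $a=0$. A strategy with ruin time $\tau$ has value at most
$$s+nE\int_0^\tau e^{-\delta t}\big(\mu+M(S_t)\big)dt .$$
From a surplus of at most $B$, ruin occurs within time $1/n$ if the claims in that period exceed $B+p$. This event has a positive probability that does not depend on $n$. The expected time spent in $[0,B]$ before ruin is therefore at most $C(B)/n$. Hence the value is at most $s+n(\mu+M(B))/\delta+C(B)$, and we let $B\to\infty$. $\square$

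## 6 The Regime of Bounded Capital

Let $\delta>\delta_c$. The set $\mathcal A=\{h'=1\}$ of minimizers of $k$ is then non-empty and compact. Define
$$\psi(s)=\delta h(s)+sT(s)h'(s).$$
The two terms account for the interest forgone on capital and for the capital lost with ruined companies. Choose $b\in\mathcal A$ that minimizes $\pi_b(\psi)$, and put $c=\pi_b(\psi)/\delta$.

**Theorem 10.** *If $\delta>\delta_c$, then, uniformly over $x$ with $s\le b$,*
$$V_n(x)=nv+h(s)-c+o(1)=J_n^b(x)+o(1).$$

*Proof.* By Lemma 2 and (5), every strategy satisfies
$$
\begin{aligned}
nv+h(s)-J_L(x)={}&E\int e^{-\delta t}(h'-1)(S)\circ dL\\
&+E\int_0^\infty e^{-\delta t}\big(\delta h(S)+T(S)\Delta_h\big)dt .
\end{aligned}\tag{10}
$$
All terms on the right are non-negative.

If $0\in\mathcal A$, then $b=c=0$, because $\pi_\beta(\psi)>0$ for $\beta>0$. The zero barrier makes the right side of (10) vanish, and we are done. Assume therefore that $0\notin\mathcal A$. Since $k$ is constant on $\{F=0\}$, we have $F>0$ on $\mathcal A$.

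For each $n$, take any $x$ with $s\le b$ and any strategy with $J_L(x)\ge J^b_n(x)$. By Theorem 6, the right side of (10) is bounded in $n$. We show that its lower limit is at least $c$, and that it tends to $c$ for the total barrier strategy. We write $o_P(1)$ for a term that tends to zero in probability.

*Step 1: time averages.* For bounded continuous $\varphi$ and $0\le t_1<t_2$, we claim that
$$\int_{t_1}^{t_2}\varphi(S_t)\,dt\ge(t_2-t_1)\min_{\beta\in\mathcal A}\pi_\beta(\varphi)-o_P(1).\tag{11}$$

After subtracting a constant, we may assume that the minimum is zero. Take $B>\max\mathcal A$, and define $f$ by $f(0)=0$ and $f'=\chi_Bk_\varphi$. Then $f$ is bounded and $\mathcal Gf=\varphi$ on $[0,B]$. Everywhere we have $|\mathcal Gf|\le2p\|\varphi\|_\infty/\mu$.

For $\eta>0$, the compact set $\{f'\le-\eta\}$ does not meet $\mathcal A$. Hence
$$f'\ge-\eta-C(\eta,B)(h'-1).\tag{12}$$

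Apply (1) to $f(S_t)/N_t$, stopped when $N_t$ falls below $ne^{-\lambda t_2}/2$. A company without claims cannot be ruined, so the probability of stopping before $t_2$ tends to zero. The stopped process and its jumps are $O(1/n)$, and its martingale part has variance $O(1/n)$. By (2), its drift is
$$\mathcal Gf(S)+T(S)\frac{f(S)-\Delta_f}{N-1}=\mathcal Gf(S)+O(1/n).$$
It follows that
$$\int_{t_1}^{t_2}\mathcal Gf(S_t)\,dt=\int_{[t_1,t_2)}\frac{f'(S)}{N}\circ dL+o_P(1)\ge-C\eta-o_P(1).$$
For the inequality we used (12), the bound $L_{t_2}\le b+npt_2$, and the boundedness of the first term on the right of (10). The constant $C$ does not depend on $\eta$ or $B$.

Since $h(s)\ge s$, identity (10) also shows that the expected time spent above $B$ before $t_2$ is at most $C/B$. Letting $\eta\to0$ and $B\to\infty$ proves (11).

*Step 2: each company holds little capital.* Fix $t>\varepsilon>0$. Take a continuous $\varphi\ge0$ with $\varphi(0)>0$ and support in $[0,\varepsilon]$. By Lemma 3(d), the minimum in (11) is positive. With probability tending to one, $S$ therefore visits $[0,\varepsilon]$ during $[t-\varepsilon,t]$.

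No individual surplus grows faster than at rate $p$, whatever the sharing rule. On this event, $\max_iX^i_t\le(1+p)\varepsilon$. Thus $\max_iX_t^i\to0$ in probability for every $t>0$.

*Step 3: conclusion.* By Lemma 3(c), $h'$ is bounded and uniformly continuous. If $\omega$ is its modulus of continuity, then
$$T(S)\,|\Delta_h-Sh'(S)|\le p\,\omega\big(\max_iX^i\big).$$
By Step 2 and dominated convergence, the last term in (10) equals
$$E\int_0^\infty e^{-\delta t}\psi(S_t)\,dt+o(1).$$
Apply (11), on the intervals of a fine partition, to a bounded truncation of $\psi$ that agrees with $\psi$ on $[0,\max\mathcal A]$. This shows that the lower limit of (10) is at least $c$.

For the total barrier strategy, the first term on the right of (10) is zero. Repeat Step 1 with $f=H_{\psi-\pi_b(\psi)}$ on $[0,b]$. Now $f'(b)=0$, so the dividend integral vanishes and
$$\int_{t_1}^{t_2}\psi(S_t)\,dt=(t_2-t_1)\pi_b(\psi)+o_P(1).$$
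Since $\psi(S_t)$ is bounded, (10) tends to $c$. $\square$

## 7 The Regime of Logarithmic Capital

Let $\delta<\delta_c$. Then Cramér's condition holds and $v=\mu/\delta>K$. By (8),
$$q:=h'-1=vk_T-k_M\ge(v-K)k_T>0 .$$
Proposition 7 shows that $\gamma:=\lim_{s\to\infty}e^{Rs}q(s)$ exists and is positive. Put
$$b_n=\frac1R\log(nv\gamma R),\qquad\bar w=\frac{\lambda E(U^2)}{2\mu}.$$

**Theorem 11.** *If $\delta<\delta_c$, then, uniformly in $x\in\mathbf R^n_+$,*
$$V_n(x)=s+\frac{n\mu}\delta-b_n-\frac1R+\bar w-\int_s^\infty q(z)\,dz+o(1)=J_n^{b_n}(x)+o(1).$$

*Proof.* *Step 1: a corrected test function.* Let $Q=\int_0^\infty q$, so that $h(s)=s+Q-\int_s^\infty q$. Applying $\mathcal G$ to a function with derivative $(s+Q-\bar w)/\mu$ gives
$$\frac1\mu\Big((s+Q-\bar w)\big(\mu+M(s)\big)+\frac\lambda2E(U^2;U\le s)\Big)=h(s)+o(1)$$
as $s\to\infty$. By Lemma 3(c), $\mu k_h(s)=s+Q-\bar w+o(1)$.

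Define $A_n=(nq+\delta k_h)/k$. Since $k=(1+q)/v$,
$$A_n(s)=nv\gamma e^{-Rs}\big(1+\varepsilon_1(s)\big)+s+Q-\bar w+\varepsilon_2(s),$$
where $\varepsilon_1$ and $\varepsilon_2$ do not depend on $n$ and vanish at infinity. On each fixed bounded interval, $A_n$ is at least a positive multiple of $n$. The function $nv\gamma e^{-Rs}+s$ has its minimum $b_n+1/R$ at $b_n$. Therefore
$$\inf A_n=b_n+\frac1R+Q-\bar w+o(1)=A_n(b_n)+o(1).\tag{13}$$

Let $\alpha$ be either $\inf A_n$ or $A_n(b_n)$, and put
$$a=v-\frac\alpha n,\qquad f=h+\frac1n\big(\delta H_h-\alpha H_{\delta+T}\big).$$
Then
$$f'-1=\frac kn(A_n-\alpha),\qquad\mathcal Gf=a(\delta+T)+\frac{\delta h}n,\tag{14}$$
and $|f'(s)-h'(s)|\le C(s+\log n)/n$. By (13), it suffices to prove
$$V_n(x)\le na+h(s)+o(1),\qquad J_n^{b_n}(x)\ge na+h(s)-o(1),$$
with either choice of $\alpha$ in each inequality.

*Step 2: upper bound.* Take $\alpha=\inf A_n$, so that $f'\ge1$. Apply Lemma 5 with $B=(\log n)^2$. For large $n$ we have $a>0$. Since $M$ decays exponentially, we also have
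$$nM(s)+\delta\alpha\le\delta B\le\delta h(s)\qquad(s\ge B).$$
Lemma 5 and (14) now give $\mathcal G\hat f-a(\delta+T)\le\delta h/n$ everywhere. Moreover,
$$\sup_{\mathbf R_+}|\hat f-h|\le\int_B^\infty q+\frac{C(\log n)^4}n\longrightarrow0 .$$
As $N\le n$ and $\Delta_{\hat f}\ge0$, the expression in large parentheses in (3) is at most $\delta(h-\hat f)=o(1)$. This proves the upper bound.

*Step 3: lower bound.* Take $\alpha=A_n(b_n)$, so that $f'(b_n)=1$. Use the total barrier $b_n$, and assume first that $s\le b_n$. On $[0,b_n]$, the derivative $f'$ is bounded and $f-h=o(1)$, uniformly. Lemma 2 gives
$$J^{b_n}_n(x)\ge na+h(s)-o(1)-Cb_nE\int_0^\infty e^{-\delta t}\Big(1-\frac{N_t}n+T(S_t)\Big)dt .\tag{15}$$

Ruins occur at rate $NT(S)$, so
$$\Theta:=E\int_0^\infty e^{-\delta t}N_tT(S_t)\,dt=\delta\,E\int_0^\infty e^{-\delta t}(n-N_t)\,dt .$$
Since $T\le(N/n)T+\lambda(1-N/n)$, the last term in (15) is $O(b_n\Theta/n)$.

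To bound $\Theta$, let $r=\pi_{b_n}(T)$. Then $r\le pk_T(b_n)=O(1/n)$. The function $H_{T-r}$ and its derivative are bounded on $[0,b_n]$, uniformly in $n$, and the derivative vanishes at $b_n$. Lemma 2 for this function with $a=0$, together with (2), gives $\Theta\le nr/\delta+C=O(1)$.

This proves the lower bound for $s\le b_n$. For $s>b_n$ it follows from the initial payment and from $h(s)-h(b_n)=s-b_n+o(1)$. $\square$

## 8 Companies of Different Types

Now let there be $\nu$ types. Type $j$ has parameters $p_j,\lambda_j,F_j$ as in Section 2, with corresponding $\mu_j>0$, $T_j$ and $M_j$. The collaboration rule and the objective are unchanged. Let $nY^j_t$ be the number of surviving companies of type $j$, and assume that $Y_0\to y\in(0,\infty)^\nu$.

For $z\in(0,\infty)^\nu$, put $p^z=\sum_jz_jp_j$, and define $T^z$, $M^z$ and $\mu^z$ in the same way. Let $\mathcal G^z$, $k^z_\varphi$, $H^z_\varphi$ and $\pi_b^z$ be built from $p^z$ and $T^z$ as before. Set
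$$D(z,b)=\frac1{k_1^z(b)}=\mu^z+\pi_b^z(M^z),\qquad r_j(z,b)=\pi^z_b(T_j).$$
Then $0<D\le p^z$ and $0\le r_j\le\lambda_j$.

On bounded continuous functions, $\varphi\mapsto k^z_\varphi$ is the inverse of an operator that is linear in $z$, and it has norm at most $1/\mu^z$. It is therefore smooth in $z$ in operator norm. In particular, $D$ and $r_j$ are locally Lipschitz in $z$, uniformly in $b$.

For a step function $b(\cdot)\ge0$ with finitely many steps, let $y(\cdot)$ solve
$$\dot y_j(t)=-y_j(t)\,r_j\big(y(t),b(t)\big),\qquad y(0)=y .\tag{16}$$
Define
$$I(y,b)=\int_0^\infty e^{-\delta t}D\big(y(t),b(t)\big)dt,\qquad w(y)=\sup_{b(\cdot)}I(y,b).$$

**Theorem 12.** *Uniformly in $x$, we have $V_n(x)=s+nw(y)+o(n)$. The total barrier strategy with time-dependent level $b(t)$ has value $s+nI(y,b)+o(n)$, and under it $Y_t\to y(t)$ in probability.*

*Moreover, $w(y)\ge\mu^y/\delta$. The inequality is strict if the claims of at least one type have no exponential moments.*

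*Proof.* Fix a horizon $\bar t$ and let $\Gamma=\prod_j[y_je^{-\lambda_j\bar t}/2,\,2y_j]$. Let $\sigma$ be the minimum of $\bar t$ and the exit time of $Y$ from $\Gamma$. By counting the companies without claims, we see that $P(\sigma<\bar t)\to0$, uniformly over strategies.

Formula (1) extends to several types. The drift of $Y^j$ is $-Y^jT_j(S)$. If $f(t,z,s)$ has bounded derivatives in $z$ and $s$, then before $\sigma$ the drift of $f(t,Y,S)$ is
$$\partial_tf+n\,\mathcal G^Yf+O(1).\tag{17}$$
Indeed, the ruin of company $i$, of type $j$, changes $f$ by $O(1/n+X^i)$ and occurs at rate $T_j(S)$, while $S\max_jT_j(S)$ is bounded.

*Step 1: barrier strategies.* On a time interval where the level is a constant $b$, put
$$f_j(z,s)=z_jH^z_{T_j-r_j(z,b)}(s),\qquad f_0(z,s)=D(z,b)H_1^z(s).$$
Their $s$-derivatives at $b$ are $0$ and $1$, respectively. The dividend terms therefore cancel in the processes
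$$Y^j+\frac{f_j(Y,S)}n\qquad\text{and}\qquad\frac{L+f_0(Y,S)}n .$$
By (17), their drifts are $-Y^jr_j(Y,b)+O(1/n)$ and $D(Y,b)+O(1/n)$. Their martingale parts have variance $O(1/n)$. The functions $f_j$ and $f_0$ are bounded, and so are the lump sums paid when the level changes.

Doob's and Gronwall's inequalities now give, uniformly on $[0,\bar t]$ and in probability,
$$Y_t\to y(t),\qquad\frac{L_{t+}-L_{0+}}n\to\int_0^tD\big(y(u),b(u)\big)du .$$
The initial payment is $s-O(1)$, and the dividends after $\bar t$ are worth at most $Cne^{-\delta\bar t}$. Bounded convergence, followed by $\bar t\to\infty$, gives the stated value.

*Step 2: arbitrary strategies.* Let $W(t,z)$ be the supremum of $\int_t^{\bar t+1}e^{-\delta u}D\,du$ along solutions of (16) started from $z$ at time $t$. By Gronwall's inequality, $W$ is locally Lipschitz. Also $W\ge0$ and $W(0,y)\le w(y)$. Using a constant level for a short time shows that, wherever $W$ is differentiable,
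$$\partial_tW-\sum_jz_jr_j(z,b)\,\partial_jW+e^{-\delta t}D(z,b)\le0\qquad\text{for all }b\ge0.\tag{18}$$

Fix $\varepsilon>0$. Mollify $W$ and add $\varepsilon(\bar t+1-t)$. The coefficients in (18) are locally Lipschitz uniformly in $b$, so a sufficiently fine mollification yields a smooth $\omega\ge0$ that satisfies (18) near $[0,\bar t]\times\Gamma$, with $\omega(0,y)\le w(y)+\varepsilon(\bar t+2)$.

For each $(t,z)$, put
$$\varphi(s)=-\partial_t\omega+\sum_jz_jT_j(s)\,\partial_j\omega .$$
Inequality (18) for $\omega$ says exactly that $k^z_\varphi(b)\ge e^{-\delta t}$ for all $b$. Letting $b\to\infty$ gives $\varphi(\infty)\ge e^{-\delta t}\mu^z$.

Define $f$ by
$$f(t,z,0)=0,\qquad\partial_sf=e^{-\delta t}+\chi_B\big(k^z_\varphi-e^{-\delta t}\big).$$
For large $B$, Lemma 5 gives, uniformly in $(t,z)$,
$$\mathcal G^zf\le\chi_B\varphi+(1-\chi_B)e^{-\delta t}(\mu^z+M^z)\le\varphi+\varepsilon .$$
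The function $f-e^{-\delta t}s$ is non-negative and bounded, and it has bounded derivatives.

Consider $\Psi=n\omega(t,Y)+f(t,Y,S)$. Its first summand has drift $-n\varphi(S)+O(1)$. By (17), the drift of $\Psi$ is at most $n\varepsilon+O(1)$. In addition, $\partial_s\Psi\ge e^{-\delta t}$ and $\Psi\ge e^{-\delta t}S$. Therefore
$$E\int_{[0,\sigma)}e^{-\delta t}dL+E\big(e^{-\delta\sigma}S_\sigma\big)\le s+nw(y)+n\varepsilon(2\bar t+2)+o(n).$$
The dividends from $\sigma$ onwards are worth at most $e^{-\delta\sigma}(S_\sigma+n\max_jp_j/\delta)$. Letting $n\to\infty$, then $\varepsilon\to0$ and then $\bar t\to\infty$ proves the upper bound.

*Step 3: the last assertions.* As $b\to\infty$, we have $r_j\to0$ and $D\to\mu^z$, locally uniformly in $z$. Hence $w(z)\ge\mu^z/\delta$. Using a fixed level $b$ up to time $t$ gives
$$w(y)\ge\int_0^te^{-\delta u}D\big(y(u),b\big)du+e^{-\delta t}\mu^{y(t)}/\delta .$$
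The derivative of the right side at $t=0$ is at least
$$\pi^y_b(M^y)-\delta^{-1}\max_j\mu_j\cdot\pi_b^y(T^y).$$
If one type has no exponential moments, then $(p^y,T^y)$ violates Cramér's condition. By Theorem 8, the last expression is positive for some $b$. $\square$

With one type and a fixed barrier $b$, the theorem gives $N_t/n\to e^{-\pi_b(T)t}$, and $\pi_b(T)>0$ by Lemma 3(d). Thus the strategy of Theorem 10 lets a positive fraction of the companies be ruined.

## 9 Comparison with Stand-Alone Companies

We return to identical companies. The first result covers the comparison observed numerically in [1, Section 9].

**Proposition 13.** *If the claims are exponential, then $V_n(x)\ge\sum_iV_1(x_i)$ for all $n$ and $x$.*

*Proof.* Let $m=E(U)$. We use the classical solution for one company [10], [17, Ch. 2]. A barrier $b_1\ge0$ is optimal, and $b_1>0$ exactly when $(\lambda+\delta)^2m<\lambda p$. The function $V_1$ is concave and continuously differentiable, with $pV_1'(0)=(\lambda+\delta)V_1(0)$.

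Let each company use its own barrier $b_1$. If $b_1=0$, no transfers occur and the value is $\sum_iV_1(x_i)$. If $b_1>0$, the facts above give $V_1(0)>mV_1'(0)$. Consider
$$\int_{[0,t)}e^{-\delta u}dL_u+e^{-\delta t}\sum_{i\text{ not ruined}}V_1(X^i_t).$$
Its drift would be zero if no deficit were covered. By concavity, covering a deficit $u$ adds at least $V_1(0)-uV_1'(0)$ to the sum. A deficit is exponential with mean $m$, so its mean conditional on being affordable is at most $m$. The process is therefore a submartingale, and we let $t\to\infty$. $\square$

The conclusion does not extend to general claim distributions.

**Proposition 14.** *There are a mixture $F$ of two exponential distributions, parameters $p,\lambda,\delta$ with $\mu>0$, and a surplus $x_0>0$ such that*
$$V_n(x_0,\dots,x_0)<nV_1(x_0)$$
*for every $n\ge3$ and every sharing rule.*

*Proof.* Put $d=200$, $a=1/(100d)$ and $\theta=2/3$. For small $\eta,\delta\in(0,1/2)$, let
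$$T(s)=e^{-s}+T_\eta(s),\qquad T_\eta(s)=d\eta^{-2}e^{-s/\eta},\qquad p=1+\frac d\eta+a\delta .$$
Then $\mu=a\delta$ and $M(s)=(1+s)e^{-s}+(s+\eta)T_\eta(s)$.

*The pool.* Let $A=5/4$ if $n=3$, and $A=8/5$ if $n\ge4$. Define $f$ by $f(0)=0$ and $f'=1+q$, where $q(s)=Ae^{-\theta s}/(d\theta)$. We have
$$\int_0^se^{-\theta z}T_\eta(s-z)\,dz=\frac{(d/\eta)e^{-\theta s}-\eta T_\eta(s)}{1-\theta\eta}.$$
Dropping the part of the kernel that comes from $e^{-s}$, we obtain
$$\mathcal Gf(s)\le\mu+M(s)-(d\theta-2)q(s)+(s+2\eta)T_\eta(s).$$
It follows that
$$\mathcal Gf(s)-\frac{sT(s)}n\le\mu+\Big(1+\frac{n-1}ns\Big)e^{-s}-0.985\,Ae^{-\theta s}+(2s+3\eta)T_\eta(s).$$

The maxima of $(1+2s/3)e^{-s/3}$ and $(1+s)e^{-s/3}$ are $2e^{-1/2}<1.22$ and $3e^{-2/3}<1.55$. The two middle terms therefore sum to at most $-0.01e^{-\theta s}$.

Fix $\eta$ so small that $(2s+3\eta-a)T_\eta(s)\le0.01e^{-\theta s}$ for all $s$. This is possible because, for small $\eta$, the left side is negative on $[0,a/4]$, while its product with $e^{\theta s}$ tends to zero uniformly on $[a/4,\infty)$. The choice does not depend on $n$ or $\delta$, and it gives
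$$\mathcal Gf(s)-\frac{sT(s)}n\le a\big(\delta+T(s)\big).$$
Since $\Delta_f\ge S\ge NS/n$, Lemma 2 yields
$$V_n(x)\le na+f(s)\le s+na+\frac{A}{d\theta^2}<s+\frac{0.95\,n}d .\tag{19}$$

*One company.* A barrier at $x_0$, started from $x_0$, has value $W(x_0)/W'(x_0)$, where
$$pW'(s)=(\lambda+\delta)W(s)-\lambda\int_0^sW(s-u)\,dF(u),\qquad W(0)=1/p .$$
By Gronwall's inequality, $W$ and $W'$ converge locally uniformly as $\delta\to0$. The limit $W_0$ has Laplace transform
$$\frac{(1+\xi)(1+\eta\xi)}{\xi^2\big(1+d+(d+\eta)\xi\big)} .$$
By partial fractions, $(1+d)W_0(s)$ equals $s+(1+d\eta)/(1+d)$ plus a multiple of a decaying exponential. Hence
$$\frac{W_0(s)}{W_0'(s)}-s\longrightarrow\frac{1+d\eta}{1+d}>\frac{0.99}d .$$
Choose $x_0$ large and then $\delta$ small. This gives $V_1(x_0)>x_0+0.95/d$, and (19) completes the proof. $\square$

We do not know whether two identical companies can lose by collaborating.

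## 10 Example: Exponential Claims

Let $U$ be exponential with mean $m$, and put $\rho=\lambda m/p$. Differentiating (4) gives
$$pm\,k'(s)=\delta-\big(\mu+\lambda me^{-s/m}\big)k(s),\qquad k(0)=\frac{\delta+\lambda}p .\tag{20}$$
Solving (20) and comparing with (8), we find
$$k_T(s)=\frac\lambda p\exp\Big(-\frac{(1-\rho)s}m-\rho\big(1-e^{-s/m}\big)\Big),$$
$$\frac{k_M(s)}{k_T(s)}=m+m\int_0^{s/m}e^{-\rho(z-1+e^{-z})}dz .$$
The ratio increases with $s$, so
$$\delta_c=\frac\mu K,\qquad K=m\Big(1+\sum_{j\ge0}\frac{\rho^j}{\rho(\rho+1)\cdots(\rho+j)}\Big).$$

By (20), $k'(0)<0$ and every critical point of $k$ is a strict local minimum. If $\delta>\delta_c$, the barrier $b$ is thus the unique zero of $k'$, and
$$v=\frac{\mu+\lambda me^{-b/m}}\delta .$$
If $\delta<\delta_c$, Theorem 11 applies with
$$R=\frac{1-\rho}m,\qquad\gamma=\frac\lambda pe^{-\rho}\Big(\frac\mu\delta-K\Big),\qquad\bar w=\frac{\lambda m^2}\mu .$$

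The example of [1] has $p=1$, $\lambda=20/9$, $m=1/3$ and $\delta=0.1$. Here $K\approx1.039$ and $\delta_c\approx0.250$, so it lies in the logarithmic regime. With the constants rounded,
$$b_n=\frac97\log n+1.543,$$
$$V_n(x)=s+\frac{70}{27}\,n-\frac97\log n-1.876-\int_s^\infty q(z)\,dz+o(1).$$

## References

[1] H. Albrecher, P. Azcue and N. Muler. Optimal dividend strategies for two collaborating insurance companies. *Adv. Appl. Probab.* 49:515–548, 2017. arXiv:1505.03980.

[2] S. Asmussen. *Applied Probability and Queues*, 2nd edition. Springer, 2003.

[3] P. Azcue and N. Muler. Optimal reinsurance and dividend distribution policies in the Cramér–Lundberg model. *Math. Finance* 15:261–308, 2005.

[4] P. Azcue and N. Muler. A multidimensional problem of optimal dividends with irreversible switching: a convergent numerical scheme. arXiv:1804.02547, 2018.

[5] R. Bekker. Finite-buffer queues with workload-dependent service and arrival rates. *Queueing Syst.* 50:231–253, 2005.

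[6] T. J. Boonen, E. J. C. Dela Vega and L. P. D. M. Garces. Optimal dividend, reinsurance, and capital injection for collaborating business lines under model uncertainty. arXiv:2603.25350, 2026.

[7] B. de Finetti. Su un'impostazione alternativa della teoria collettiva del rischio. *Transactions of the XVth International Congress of Actuaries* 2:433–443, 1957.

[8] L. C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. *Proc. Roy. Soc. Edinburgh Sect. A* 111:359–375, 1989.

[9] S. Foss and D. Korshunov. Lower limits and equivalences for convolution tails. *Ann. Probab.* 35:366–383, 2007.

[10] H. U. Gerber. Entscheidungskriterien für den zusammengesetzten Poisson-Prozess. *Schweiz. Aktuarver. Mitt.*, 185–227, 1969.

[11] H. U. Gerber and E. S. W. Shiu. On the merger of two companies. *N. Am. Actuar. J.* 10(3):60–67, 2006.

[12] P. Grandits. A two-dimensional dividend problem for collaborating companies and an optimal stopping problem. *Scand. Actuar. J.* 2019(1):80–96, 2019.

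[13] J.-W. Gu, M. Steffensen and H. Zheng. Optimal dividend strategies of two collaborating businesses in the diffusion approximation model. *Math. Oper. Res.* 43:377–398, 2018.

[14] J. Ivanovs and O. Boxma. A bivariate risk model with mutual deficit coverage. *Insurance Math. Econom.* 64:126–134, 2015.

[15] R. L. Loeffen and J.-F. Renaud. De Finetti's optimal dividends problem with an affine penalty function at ruin. *Insurance Math. Econom.* 46:98–108, 2010.

[16] D. Perry and S. Asmussen. Rejection rules in the M/G/1 queue. *Queueing Syst.* 19:105–130, 1995.

[17] H. Schmidli. *Stochastic Control in Insurance*. Springer, 2008.

[18] B. Zwart. Loss rates in the single-server queue with complete rejection. *Math. Methods Oper. Res.* 81:299–315, 2015.
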